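# Constant or Nearly Linear: Visits Needed by Distributed Homomorphism Queries in Datalog

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reachability queries on a fragmented graph can be answered with one visit to each site, with network traffic polynomial in the number $n$ of boundary nodes, and in time governed by the largest fragment. This paper asks which recursive queries keep these guarantees when a constant number of visits is allowed. We settle the question for the Boolean queries that are expressible in Datalog and that ask whether a graph fails to map homomorphically to a fixed finite template. The answer is an unconditional dichotomy. (1) If the template cannot encode Horn clauses, then iterated partial evaluation answers the query with a *constant* number of visits, with traffic polynomial in $n$ and the number of sites, and in time polynomial in these and the largest fragment. The constant and the polynomials depend only on the template. (2) Otherwise, polynomial traffic requires $\Omega(n/\log n)$ visits, even with two sites and randomization, and $O(n)$ visits suffice.

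## 1. INTRODUCTION

A graph kept at several sites often has to be queried without being assembled in one place. Fan, Wang and Wu [12] judged algorithms for this task by three measures: visits to each site, network traffic, and response time. Using partial evaluation, they answered reachability, bounded reachability and regular reachability queries with a single visit. Their traffic is quadratic in the number of boundary nodes, however large the fragments are.

It is natural to ask how far such guarantees extend among recursive queries. Similar-looking queries can behave very differently.

**Example 1:** Consider a supply network whose links are stored by different companies.

Query $Q_1$ asks whether goods can travel from $s$ to $t$. One visit suffices [12].

In query $Q_2$, each link names a certifier. The link is open only if its certifier is reachable from an authority in a second network. The links of that network may have certifiers in a third, and so on, to a fixed depth. The networks can be handled one at a time, so a constant number of visits suffices. We shall see that, with polynomial traffic, this constant must grow with the depth.

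In query $Q_3$, the certifier must be reachable from $s$ in the *same* network. Polynomial traffic is still possible, but only with a nearly linear number of visits. □

Each of these queries is expressible in Datalog. Each is also a *homomorphism query*: it holds exactly when the graph has no homomorphism to some fixed finite template. We show that, for queries with these two properties, the feedback in $Q_3$ is the only obstacle to constant visits.

**Contributions.** Let $H$ be a finite template whose query is expressible in Datalog. Consider a graph with $k$ fragments and $n$ boundary nodes. A *Horn gadget* (Section 2) lets $H$ encode the clause $x\wedge y\to z$.

(1) If $H$ has no Horn gadget, then a deterministic algorithm answers the query with at most $3^{|A|}$ visits to each site, where $A$ is the node set of $H$ (Section 3). Its traffic is $O(kn^q)$, with $q$ depending only on $H$. Its response time is polynomial in $k$, $n$ and the size of the largest fragment.

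(2) The algorithm simply repeats partial evaluation. Our main technical result is that this iteration reaches the right answer in boundedly many steps (Section 4). No layering of the query is assumed. The proof extracts one from the absence of Horn gadgets.

(3) If $H$ has a Horn gadget, then polynomial traffic requires $\Omega(n/\log n)$ visits, and $O(n)$ visits suffice (Section 5). We also show that the bound in (1) cannot be made independent of $H$.

Thus, with polynomial traffic, no query in this class needs $\Theta(\log n)$ or $\Theta(\sqrt n)$ visits. It is decidable which case applies to a given template. No complexity assumption is used.

**Related Work.** Three lines of research are relevant.

*Partial evaluation.* This technique has been applied to XML trees [9], reachability [12] and SPARQL [23]. Limits on data shipment and response time for graph simulation are given in [13]. These works treat particular kinds of queries, and do not characterize the queries that admit bounded visits.

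*Rounds and communication.* Tradeoffs are known for conjunctive queries when the load is measured against the whole input [5], and for streaming reachability in subquadratic space [1, 15]. We allow any polynomial in the boundary size, but no dependence on the interior of a fragment. Distributed constraint satisfaction is classified in [10] in a different model, with an anonymous agent for each variable and constraint. Our lower bound is a reduction from pointer chasing [22, 24].

*Constraint satisfaction.* Homomorphism queries and their relation to Datalog were studied in [14]. Those expressible in Datalog are characterized in [3, 19, 21]. For templates with a near-unanimity polymorphism [2], or more generally with few subpowers [6], each fragment has a polynomial-size summary, so one visit suffices. Nested queries such as $Q_2$ need not have such summaries.

Our borderline is the one that Larose and Tesson [20] conjectured for expressibility in *linear* Datalog; see [4, 11] for the near-unanimity case. We neither use nor prove that conjecture.

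Our proof uses Kozik's theorem on cycle consistency [18, 25]. Its stable elements are a weak version of a notion developed by Brady [8] from Zhuk's work [25]. Passing to a minimal idempotent map is a device of tame congruence theory [16]. Lemma 4 is in the spirit of directed Jónsson terms [17], and Lemma 6 builds on the interpolation argument of [2].

## 2. DISTRIBUTED GRAPHS AND HOMOMORPHISM QUERIES

We describe the distributed model (Section 2.1), the queries (Section 2.2), and the algebra used to analyze them (Section 2.3).

### 2.1 Distributed Graphs

A *graph* is a finite structure over a fixed finite relational signature. Unary relations are node labels, binary relations are labeled edges, and higher arities are allowed.

A *fragmentation* of $G$ is a list of subgraphs $F_1,\dots,F_k$ whose union is $G$. Fragment $F_i$ is stored at site $i$. The *boundary* $V_f$ consists of the nodes that occur in at least two fragments. We assume that $n=|V_f|\ge1$ and that the boundary nodes carry agreed numbers $1,\dots,n$.

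The fragmentations of [12] are a special case, which we call *node partitions*. There each node has an owner, and each tuple is stored by the owner of its first node. Our upper bounds hold for all fragmentations. Our main lower bound holds already for node partitions.

In a *visit*, a coordinator sends a message to a site, which computes and replies. *Traffic* is the worst-case total number of bits sent. Our algorithms visit the sites in parallel. Our lower bounds allow any adaptive order of visits, unlimited local computation, shared randomness and error probability $1/3$.

### 2.2 Queries

A *template* is a fixed graph $H$ with a nonempty node set $A$. The *homomorphism query* $Q_H$ is true on $G$ iff there is no homomorphism $G\to H$.

**Example 2:** Mark distinct nodes $s$ and $t$ with labels. For reachability, take $A=\{0,1\}$ with all edges except $(1,0)$. Put the source label on $1$ and the target label on $0$.

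For regular reachability with a fixed nondeterministic automaton, take as nodes the pairs $(X,Y)$ of sets of states. Such a pair has label $a$ if all $a$-successors of $X$ lie in $Y$, and has an edge to $(X',Y')$ if $Y\subseteq X'$. It has the source label if $Y$ contains the initial states, and the target label if $X$ contains no final state.

Other homomorphism queries in Datalog include reachability within a fixed bound, non-bipartiteness, and the Boolean monadic Datalog queries whose rule bodies are trees [7, 14]. □

A template is a *core* if all its endomorphisms are automorphisms. Every template defines the same query as a core with no more nodes. We assume throughout that $H$ is a core.

### 2.3 Polymorphisms and Horn Gadgets

A *polymorphism* is a homomorphism from a direct power $H^m$ to $H$. We call it a *term* if it maps $(a,\dots,a)$ to $a$ for every $a\in A$. Terms include the projections, are closed under composition, and act coordinatewise on tuples.

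A *subalgebra* is a subset, possibly empty, of a finite power of $A$ that is closed under all terms. The subalgebra $\mathrm{Sg}(X)$ generated by $X$ consists of the values of terms on elements of $X$. Singletons are subalgebras. So is every relation defined from subalgebras by conjunction, identification of variables and existential quantification. We write $x_J$ and $\mathrm{pr}_JR$ for restrictions to a set $J$ of coordinates.

Let $U\subseteq A^p$. A relation on $A^p$ is *sound for $U$* if, in each of its tuples, the last entry lies in $U$ whenever all the other entries do.

A *Horn gadget* consists of a set $U\subseteq A^p$, elements $d\in U$ and $e\in A^p\setminus U$, and a subalgebra $\rho\subseteq(A^p)^3$ such that

- $\rho$ is sound for $U$, and
- $\rho$ contains the seven triples of $\{d,e\}^3$ other than $(d,d,e)$.

Reading $d$ as true and $e$ as false, $\rho$ encodes $x\wedge y\to z$.

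We use two known results.

**Fact A** [3, 19, 21]**:** *For a core $H$, the query $Q_H$ is expressible in Datalog iff there are terms $w_3,w_4$, of arities 3 and 4, such that the seven expressions $w_i(x,\dots,x,y,x,\dots,x)$, with a single $y$ in any position, all define the same binary operation.* □

A *network* has finitely many variables and constraints. Each variable has a nonempty subalgebra as its domain. A constraint is a subalgebra of the product of the domains of some distinct variables, and it projects onto each of these domains.

A *closed walk* is a sequence $x_0,C_1,x_1,\dots,C_\ell,x_\ell=x_0$, where constraint $C_j$ involves $x_{j-1}$ and $x_j$. The network is *cycle-consistent* if, for every closed walk and every $a$ in the domain of $x_0$, there are values $a=a_0,a_1,\dots,a_\ell=a$ such that each $(a_{j-1},a_j)$ extends to a tuple of $C_j$.

**Fact B** [18, 25]**:** *If $Q_H$ is expressible in Datalog, then every cycle-consistent network has a solution.* □

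The cited theorem concerns domains inside a single finite algebra. It applies here because the domains of a network embed in a common power of $A$, which has the terms of Fact A.

| symbols | meaning |
|---|---|
| $H$, $A$ | core template and its node set |
| $k$, $n$ | numbers of fragments and of boundary nodes |
| $F_{\max}$ | largest fragment |
| $\Sigma$ | common solutions of all sites (Section 3) |
| $\Omega^q_h$ | assignments surviving $h$ visits (Section 3) |

**Table 1: Notations**

## 3. DISTRIBUTED EVALUATION WITH CONSTANT VISITS

Our main result is that all three guarantees are available in the absence of Horn gadgets.

**Theorem 1:** *Let $H$ be a core template such that $Q_H$ is expressible in Datalog and $H$ has no Horn gadget. There is a constant $q$ such that, over every fragmentation, $Q_H$ can be evaluated deterministically (a) with at most $3^{|A|}$ visits to each site, (b) with $O(kn^q)$ traffic, and (c) in time polynomial in $k$, $n$ and $|F_{\max}|$.* □

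The algorithm, disHom, is shown in Fig. 1. It keeps a table of candidate values for each set of at most $q$ boundary nodes. In each visit, every site reports the entries that are compatible with its own fragment and with all current tables together.

```
Algorithm disHom(q, r)          /* at the coordinator */
1. for each J ⊆ V_f with |J| ≤ q do tab[J] := A^J;
2. repeat r times
3.    for each site i in parallel do tab_i := localHom(F_i, tab);
4.    for each J do tab[J] := tab_1[J] ∩ ... ∩ tab_k[J];
5.    if some tab[J] is empty then return true;
6. return false;

Procedure localHom(F_i, tab)    /* at site i */
1. for each J and each a ∈ A^J do
2.    put a in tab_i[J] iff some map from nodes(F_i) ∪ V_f to A
      is a homomorphism on F_i, satisfies every table in tab,
      and equals a on J;
3. return tab_i;
```

**Figure 1: Algorithm disHom**

To analyze it, define a *system* to be a finite nonempty set $V$ of variables together with subalgebras $R_1,\dots,R_k\subseteq A^V$, where $k\ge1$ is arbitrary. Put

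$$\Sigma=\bigcap_i R_i,\qquad \Omega^q_0=A^V,$$

$$\Omega^q_{h+1}=\{x\in A^V:\ x_J\in \mathrm{pr}_J(R_i\cap\Omega^q_h)\text{ for all } i \text{ and all } |J|\le q\}.$$

By induction, each $\Omega^q_h$ is a subalgebra containing $\Sigma$, and it decreases as $h$ or $q$ grows.

A fragmentation gives a system with $V=V_f$. Here $R_i$ consists of the boundary assignments that agree with some homomorphism $F_i\to H$ on the boundary nodes of $F_i$. Then $G\to H$ iff $\Sigma\ne\emptyset$. After $h$ visits, the assignments that satisfy all tables are exactly those in $\Omega^q_h$.

**Example 3:** The two templates constructed in Example 2 are closed under lattice operations. Hence their cores have a majority term. Applied to $(d,d,d)$, $(e,d,e)$ and $(d,e,e)$, this term gives $(d,d,e)$, so there is no Horn gadget. In this case $\Omega^2_1=\Sigma$ by [2], and the coordinator could finish alone after one visit, as in [12]. □

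**Correctness.** Run disHom with $r=3^{|A|}$ and with the constant $q$ of Theorem 2 below. If $\Sigma\neq\emptyset$, no table becomes empty. Conversely, if no table is empty after visit $r$, then $\Omega^q_{r-1}\ne\emptyset$, and Theorem 2 gives $\Sigma\ne\emptyset$.

**Complexity.** We check the three measures in turn.

*The number of visits.* There are at most $r=3^{|A|}$ visits to each site.

*Total network traffic.* The tables take $O(n^q)$ bits, so the traffic is $O(kn^q)$.

*Computational cost.* Expand $H$ with all subalgebras of $A^j$ for $1\le j\le q$. This gives a fixed core template that still has the terms $w_3,w_4$. By Fact A, its query is in Datalog and hence in polynomial time. The tables are subalgebras, so line 2 of localHom is an instance of this query of size $O(|F_i|+n^q)$. Each site solves $O(n^q)$ such instances per visit. The coordinator only intersects tables.

Theorem 1 thus follows from Theorem 2.

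## 4. CONVERGENCE OF ITERATED PARTIAL EVALUATION

This section proves the bound on the number of iterations.

**Theorem 2:** *Let $H$ be as in Theorem 1, and let $h=3^{|A|}-1$. There is a constant $q$ such that $\mathrm{pr}_v\Omega^q_h=\mathrm{pr}_v\Sigma$ for every system and every variable $v$.* □

We measure progress by a finite set of *gaps*. A gap describes one way in which the surviving values of a variable can exceed its true values. We show that each further visit removes one kind of gap from all systems at once. We define gaps in Section 4.1, select the one to remove in Section 4.2, and remove it in Sections 4.3 and 4.4.

### 4.1 Stable Elements and Gaps

Let $P$ be a nonempty subalgebra. An element $a\in P$ is *stable* if, for every cycle-consistent network and each of its variables $x$ with domain $P$, some solution has $x=a$. Let $\mathrm{St}(P)$ be the set of stable elements. The next lemma needs only that $Q_H$ is in Datalog.

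**Lemma 3:** *Let $P,R\subseteq A^V$ be nonempty subalgebras.*

*(a) $\mathrm{St}(P)\ne\emptyset$.*

*(b) $\mathrm{pr}_J\mathrm{St}(P)=\mathrm{St}(\mathrm{pr}_JP)$ for every nonempty $J\subseteq V$.*

*(c) If $\mathrm{pr}_lP=\mathrm{pr}_lR$ for all $l\in V$, and $\mathrm{pr}_KP\subseteq\mathrm{pr}_KR$ for all $|K|=2$, then $\mathrm{St}(P)\subseteq R$.* □

**Proof.** Gluing two cycle-consistent networks at one variable, which has the same domain in both, preserves cycle consistency. Indeed, take a closed walk starting in the first network, and delete its excursions into the second. Choose values along the remaining walk. Each excursion is a closed walk at the shared variable, so it can be reinserted.

(a) For each unstable $a\in P$, take a network and a variable witnessing this. Glue these networks at those variables, and call the result $N_P$. If there are none, let $N_P$ be a single variable with domain $P$. Every solution of $N_P$ has a stable value at the shared variable, and Fact B provides a solution.

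(b) Take variables $x$ and $y$ with domains $P$ and $\mathrm{pr}_JP$, and the constraint $y=x_J$. This network is cycle-consistent. Gluing $N_{\mathrm{pr}_JP}$ at $y$ shows that a stable value of $x$ restricts to a stable value of $y$. Gluing $N_P$ at $x$ instead shows that every stable value of $y$ arises in this way.

(c) Take a variable $x$ with domain $P$, and variables $y_l$ with domains $\mathrm{pr}_lP$. Impose $y_l=x_l$ for each $l$, and $(y_l)_{l\in V}\in R$. Any value of any variable is induced by some $b\in P$. The values induced by $b$ satisfy every binary projection of every constraint, so the network is cycle-consistent. A solution with $x=b$ exists only if $b\in R$. □

A *gap* is a pair $(D,M)$ of subalgebras with $\emptyset\ne D\subsetneq M\subseteq A$, such that $M=\mathrm{Sg}(D\cup\{e\})$ for some $e\in\mathrm{St}(M)$. Any $z\in M$ with $\mathrm{Sg}(D\cup\{z\})=M$, stable or not, is a *generator* of the gap. There are at most $3^{|A|}-2$ gaps.

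### 4.2 A Term that Shrinks Gaps

The absence of Horn gadgets is used only in the next lemma.

**Lemma 4:** *Let $U\subseteq A^p$, $d\in U$ and $e\in A^p\setminus U$. There is a ternary term $t$ with $t(d,e,d)\in U$, $t(d,d,e)\in U$ and $t(d,e,e)\notin U$.* □

**Proof.** Otherwise $\rho_0=\mathrm{Sg}\{(d,d,d),(e,d,e),(d,e,e)\}$ is sound for $U$. We derive a Horn gadget.

Put $U_0=\{d\}$, and let $U_{j+1}$ consist of those $z$ with $(x,y,z)\in\rho_0$ for some $x,y\in U_j$. This is an increasing chain of subalgebras inside $U$, and $\rho_0$ is sound for its limit. So we may assume that $U$ is a subalgebra.

*Step 1: allowing two false premises.* Let $\lambda(z)=w_3(z,d,d)$. Fix $j\ge3$ with $\lambda^{2j}=\lambda^j$, and put $m=2\cdot3^j$. For $I\subseteq\{1,\dots,m\}$, write $z^I$ for the $m$-tuple with $z$ on $I$ and $d$ elsewhere.

Chaining $m-1$ copies of $\rho_0$ gives a sound subalgebra $\sigma$ of arity $m+1$. It contains the all-$d$ tuple and every $(e^{\{l\}},e)$. Applying binary terms, it contains $(z^{\{l\}},z)$ for every $z\in\mathrm{Sg}(d,e)$.

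Suppose $\sigma$ contains $(y^I,z)$ for each of three or four disjoint sets $I$. By applying $w_3$ or $w_4$, it contains $(\lambda(y)^{I'},z)$, where $I'$ is their union. Hence $\sigma$ contains $(\lambda^i(z)^I,z)$ in each of these cases:

- $i=1$ and $|I|\in\{3,4\}$;
- $i=2$ and $|I|\in\{9,15\}$;
- $3\le i\le j$ and $|I|\in\{3^i,2\cdot3^i\}$, using $54=9+15+15+15$.

Taking $z=e$, soundness gives $e'=\lambda^j(e)\notin U$. Now take $z=e'$, and identify the first $m$ arguments of $\sigma$ in two groups of size $3^j$. After renaming $e'$ as $e$, we have a sound ternary subalgebra $\rho$ containing

$$(d,d,d),\quad(e,d,e),\quad(d,e,e),\quad(e,e,e).$$

This remains true if $e$ is replaced by any element of $\mathrm{Sg}(d,e)$. Choose $e\notin U$ in this way with $\mathrm{Sg}(d,e)$ minimal.

*Step 2: allowing a true conclusion.* Let $\alpha=\mathrm{Sg}\{(d,d),(d,e),(e,e)\}$. Applying terms to the four triples gives

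$$(x,y)\in\alpha\ \Longrightarrow\ (x,x,x),\ (y,x,y),\ (x,y,y)\in\rho. \tag{1}$$

Suppose first that $(x,y)\in\alpha$ and $y\in U$ always imply $x\in U$. Then

$$\{(x,y,z):\exists z'\ \ (x,y,z')\in\rho,\ (z,z')\in\alpha\}$$

is sound and contains the seven required triples. It is a Horn gadget.

Otherwise, take $(x,y)\in\alpha$ with $x\notin U$ and $y\in U$. By minimality, $e=g(d,x)$ for some term $g$. So $(e,c)\in\alpha$, where $c=g(d,y)\in U$. Also $c=g'(d,e)$ for some term $g'$, so $(c,e)=g'((d,e),(e,e))\in\alpha$. By (1), $\rho$ contains every triple over $\{c,e\}$ except possibly $(c,c,e)$ and $(e,e,c)$. Then

$$\{(x,y,z):\exists z'\ \ (x,y,z')\in\rho,\ (z',c,z)\in\rho\}$$

is a Horn gadget, with $c$ as true and $e$ as false. □

We now find a term that preserves one gap but shrinks an isolated deviation in every gap.

**Lemma 5:** *Let $\Gamma$ be a nonempty set of gaps. There are a gap $(D,M)\in\Gamma$, a generator $e\in\mathrm{St}(M)$, a tuple $\bar d$ whose set of entries is $D$, and a term $T(\bar x;y_1,\dots,y_m)$ such that:*

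*(a) $T(\bar d;e,\dots,e)=e$;*

*(b) for all $(D',M')\in\Gamma$, all $\bar a$ and $b$ from $D'$, and all $z\in M'$, the value $T(\bar a;b,\dots,b,z,b,\dots,b)$ is not a generator of $(D',M')$, whatever the position of $z$.* □

**Proof.** It suffices to find $T$ satisfying (b) and the following weaker condition.

(a′) $T(\bar d;z,\dots,z)=z$ for some $(D,M)\in\Gamma$, some $\bar d$ from $D$, and some generator $z$.

Indeed, let $e$ be a stable generator of this gap, and add parameters so that $\bar d$ lists $D$. There are terms with $g(\bar d;e)=z$ and $g'(\bar d;z)=e$. Apply $g$ to each argument $y_i$ of $T$, and $g'$ to the result. This gives (a). It preserves (b), since a term with parameters from $D'$ preserves $D'$ and $M'$ and maps non-generators to non-generators.

Suppose, then, that no term satisfies (a′) and (b).

A *map* with $s$ parameters is a term $f(\bar x;y)$, viewed as the transformation $(\bar a,z)\mapsto(\bar a,f(\bar a;z))$ of $A^s\times A$. It is a *retraction* if $f\circ f=f$. Some positive power of any map is a retraction.

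Call $f$ *productive at $\bar a$* if there are $(D,M)\in\Gamma$ and $z\in M$ such that $\bar a\in D^s$ and $f(\bar a;z)$ is a generator. If a composition of maps is productive at $\bar a$, then so is each factor. This also holds for a factor that uses only some of the parameters.

We prove the following for every $j\ge1$.

> (∗) There is a retraction $u$, with $j$ of its parameters marked, that is productive somewhere and is productive only where the marked parameters are pairwise distinct.

This is impossible for $j=|A|+1$, which will prove the lemma. For $j=1$, take the identity map with one parameter.

Assume (∗) for $j$. Keeping the parameters and marks fixed, choose such a $u$ with image $N\subseteq A^s\times A$ of least size. Let $x_1,\dots,x_j$ be the marked parameters. We omit $\bar x$ from the notation.

*Step 1: one binary term for each mark.* Fix $i\le j$. For a binary term $f$, define the map

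$$\hat f(y)=u\big(f(u(x_i),u(y))\big).$$

Regard binary terms as elements of $A^{A^2}$. Let $U$ consist of those $f$ for which the image of $\hat f$ is a proper subset of $N$.

The second projection is not in $U$. The first projection is in $U$, because it gives a map that does not depend on $y$. In contrast, at a tuple where $u$ is productive, $u$ takes both a value in $D$ and a value outside $D$.

Apply Lemma 4 to these two projections. We obtain $t$ with $t(x,y,x)\in U$, $t(x,x,y)\in U$ and $t(x,y,y)\notin U$. The map associated with $t(x,y,y)$ permutes $N$. Let $\pi$ be a positive power of it that inverts it on $N$, and put

$$t_i(y,y')=\pi\big(u(t(u(x_i),u(y),u(y')))\big).$$

Then $t_i(y,y)=u(y)$, and $t_i$ is unchanged when $u$ is applied to either argument. Both $y\mapsto t_i(y,x_i)$ and $y\mapsto t_i(x_i,y)$ have images smaller than $N$.

*Step 2: composing the terms.* Let $\mu$ exceed the number of transformations of $A^s\times A$. Let $T$ be the term given by a complete binary tree of depth $j\mu$, whose levels are labeled $t_1,\dots,t_j$, repeated $\mu$ times. Then $T(y,\dots,y)=u(y)$. Since $u$ is a retraction that is productive somewhere, $T$ satisfies (a′).

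So $T$ violates (b). That is, for some position of $y$ and a new parameter $x'$, the map

$$f(\bar x,x';y)=T(\bar x;x',\dots,x',y,x',\dots,x')$$

is productive somewhere. This map is a composition with one factor for each level of the tree. The factor for a level labeled $t_l$ is $t_l(y,x')$ or $t_l(x',y)$. In particular $f=f\circ u$, so $f$ is productive only where $x_1,\dots,x_j$ are distinct.

We claim that $f$ is not productive where $x'=x_i$ for some $i\le j$. After this substitution, $f=g_1\circ\dots\circ g_\mu$, where each $g_l$ comes from $j$ consecutive levels. One of these levels is labeled $t_i$, so each $g_l$ has an image smaller than $N$.

Two prefixes of this composition coincide. Thus a prefix $g$ satisfies $g=g\circ g'$, where $g'$ is a nonempty product of the maps $g_l$. It follows that $f$ factors through a retraction $u'$ that is a power of $g'$. Since $u'=u'\circ u$, it is productive only where $u$ is. Its image is smaller than $N$, so by the choice of $u$ it is productive nowhere. This proves the claim.

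*Step 3: a new mark.* Take $(D,M)\in\Gamma$, values $\bar a,b$ from $D$, and $z\in M$ such that $z'=f(\bar a,b;z)$ is a generator. Then $z=g(\bar c;z')$ for some term $g$ and some $\bar c$ from $D$. Give $g$ fresh parameters.

The map $f\circ g$ fixes $z'$ at $(\bar a,b,\bar c)$. Hence a power of it is a retraction that is productive there. By Step 2, this retraction is productive only where $x_1,\dots,x_j,x'$ are distinct. Marking $x'$ gives (∗) for $j+1$. □

### 4.3 Combining Tuples

For a nonempty set $\Gamma$ of gaps, fix $D,M,e,\bar d,T,m$ as in Lemma 5. For $\Gamma=\emptyset$, take any $e\in A$ and put $D=\emptyset$, $M=\{e\}$, $m=1$ and $T(y)=y$, with no parameters. In either case we call $(D,M)$ a *target* of $\Gamma$.

**Lemma 6:** *Let $|W|\ge(2m)^{|A|}$. Let $\rho\subseteq M\times A^W$ and $D_l\subseteq A$, for $l\in W$, be subalgebras. Call the first entry of a tuple its root. Call a tuple clean if its entry at each $l\in W$ lies in $D_l$. Suppose that:*

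*(i) every element of $D$ is the root of a clean tuple of $\rho$;*

*(ii) every gap of the form $(D_l\cap M',M')$ with $M'\subseteq\mathrm{pr}_l\rho$ belongs to $\Gamma$;*

*(iii) there is a clean $b\in\{e\}\times A^W$ such that, for each $l\in W$, some tuple of $\rho$ agrees with $b$ everywhere except possibly at $l$.*

*Then $\rho$ has a clean tuple with root $e$.* □

**Proof.** By (i), fix a list $\bar a$ of clean tuples of $\rho$ whose roots form $\bar d$.

A *fan* consists of a clean *base* $b$, not necessarily in $\rho$, and a list of *members* from $\rho$. All of them have root $e$, and at each $l$ at most one member differs from $b$. Let $M_l$ be the subalgebra generated by the entries at $l$ of $\bar a$, the base and the members. The fan has *order* $s$ if it has $(2m)^s$ members and, for every $l$, either $M_l\subseteq D_l$ or $|M_l|\le s$.

By (iii) there is a fan of order $|A|$. The member of a fan of order $0$ is the tuple we want. So it suffices to lower a positive order by one. We do so in three steps, none of which enlarges any $M_l$.

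*Step 1: make the base stable.* Choose $b'\in\mathrm{Sg}(\bar a,b)$ with root $e$ so that $B=\mathrm{Sg}(\bar a,b')$ is minimal. The roots of $B$ form $M$, and $e\in\mathrm{St}(M)$. By Lemma 3(b), $B$ has a stable element with root $e$. By minimality, this element and $\bar a$ also generate $B$, so we may take it as $b'$.

Write $b'=g(\bar a;b)$, and apply $g(\bar a;\cdot)$ to the base and to every member. We obtain a fan whose base, again called $b$, is stable in $\mathrm{Sg}(\bar a,b)$.

*Step 2: make the deviations stable.* Split the members into pairs. For a pair $r,r'$, let $L$ be the set of coordinates where one of them differs from $b$. Outside $L$, the subalgebras $\mathrm{Sg}(\bar a,r,r')$ and $\mathrm{Sg}(\bar a,b)$ have the same projection. By Lemma 3(b), some stable $r''\in\mathrm{Sg}(\bar a,r,r')$ agrees with $b$ outside $L$.

At each $l\in L$, one of $r,r'$ equals $b$, and the other is the only member that differs from $b$. Thus $\mathrm{Sg}(\bar a,r,r')$ projects onto $M_l$. It follows that $M_l\subseteq\mathrm{pr}_l\rho$ and $r''_l\in\mathrm{St}(M_l)$.

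Replace each pair by its $r''$. The sets $L$ are disjoint, so this is again a fan. Suppose $M_l\not\subseteq D_l$ and this step has not made $M_l$ smaller. Then $(D_l\cap M_l,M_l)$ is a gap with stable generator $r''_l$. By (ii), it belongs to $\Gamma$.

*Step 3: shrink.* Split the members into groups of size $m$. Replace each group $r^1,\dots,r^m$ by $T(\bar a;r^1,\dots,r^m)$, and the base by $T(\bar a;b,\dots,b)$. By Lemma 5(a), all roots remain $e$.

At each $l$, at most one new member differs from the new base. Its entry has the form $T(\bar a_l;b_l,\dots,z,\dots,b_l)$ with $z\in M_l$. If $(D_l\cap M_l,M_l)\in\Gamma$, this entry is not a generator, by Lemma 5(b). So $M_l$ becomes smaller.

Every $M_l$ not contained in $D_l$ has now shrunk, and the number of members has been divided by $2m$. The order has dropped by one. □

### 4.4 Removing One Gap per Visit

Given a system, call a subset of $A^V$ *derivable* if it can be obtained from $A^V,R_1,\dots,R_k$ by intersections and by operations $P\mapsto\{x:x_J\in\mathrm{pr}_JP\}$. Derivable sets are subalgebras containing $\Sigma$. Each $\Omega^q_h$ is derivable.

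Every derivable set is a projection of the solution set of another system, on which the iteration is no faster.

**Lemma 7:** *If $P$ is derivable in a system $S$, then there is a system $S'$ on variables $V'\supseteq V$ with $\mathrm{pr}_V\Sigma(S')=P$ and $\mathrm{pr}_V\Omega^q_h(S')\supseteq\Omega^q_h(S)$ for all $h,q$.* □

**Proof.** We build $S'$ together with a function $\pi:V'\to V$ that is the identity on $V$. We maintain that for each relation $R'$ of $S'$, there is an $i$ such that $r\circ\pi\in R'$ for all $r\in R_i$.

For $P=A^V$ or $P=R_i$, take $P$ as the only relation. For an intersection, join the two systems so that they share only $V$. For $\{x:x_J\in\mathrm{pr}_JP\}$, give the variables in $V\setminus J$ fresh names, keeping their $\pi$-values, and then add $V\setminus J$ again. In each case, relations are unconstrained on added variables. These constructions give the required projection of $\Sigma(S')$.

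We show by induction on $h$ that $x\in\Omega^q_h(S)$ implies $x\circ\pi\in\Omega^q_h(S')$. This is trivial for $h=0$. For $h>0$, take a relation $R'$ with its index $i$, and $J'\subseteq V'$ with $|J'|\le q$. Some $r\in R_i\cap\Omega^q_{h-1}(S)$ agrees with $x$ on $\pi(J')$. Then $r\circ\pi$ lies in $R'\cap\Omega^q_{h-1}(S')$ and agrees with $x\circ\pi$ on $J'$. □

**Proof of Theorem 2.** Call a pair $(D,M)$ of subalgebras of $A$ *$(h,q)$-slow* if some system has a variable $v$ with

$$M\subseteq\mathrm{pr}_v\Omega^q_h\qquad\text{and}\qquad M\cap\mathrm{pr}_v\Sigma=D.$$

This property is preserved when $h$ or $q$ decreases. Let $\Gamma_h$ be the set of gaps that are $(h,q)$-slow for every $q$. Then $\Gamma_0\supseteq\Gamma_1\supseteq\cdots$.

*Claim. For every $h\ge0$ and all sufficiently large $q$, a target $(D,M)$ of $\Gamma_h$ is not $(h+1,q+1)$-slow.*

The claim implies that $\Gamma_{h+1}\subsetneq\Gamma_h$ whenever $\Gamma_h\ne\emptyset$. So $\Gamma_h=\emptyset$ for $h=3^{|A|}-2$. For this $h$, every pair $(\emptyset,\{e\})$ is a target. The claim then says that every $e\in\mathrm{pr}_v\Omega^{q+1}_{h+1}$ lies in $\mathrm{pr}_v\Sigma$, which is the theorem.

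To prove the claim, let $e$ and $m$ belong to the target as in Section 4.3. Take $q\ge(2m)^{|A|}+2$ so large that every $(h,q)$-slow gap is in $\Gamma_h$. This is possible because there are finitely many gaps.

Suppose that a system and a variable $v$ show the target to be $(h+1,q+1)$-slow. Intersect every $R_i$ with $\{x:x_v\in M\}$. A tuple of the old $\Omega^{q+1}_j$ with $x_v\in M$ lies in the new $\Omega^q_j$. This follows by induction on $j$, using $J\cup\{v\}$ in place of $J$. From now on we work in the new system and write $\Omega_j$ for $\Omega^q_j$. We have

$$\mathrm{pr}_v\Sigma=D,\qquad\mathrm{pr}_v\Omega_{h+1}=M.$$

Choose a minimal derivable set $P\subseteq\Omega_{h+1}$ with $e\in\mathrm{pr}_vP$, and put $D_l=\mathrm{pr}_lP$ for $l\in V$. Since $D_v$ contains $D$ and $e$, it equals $M$. By Lemma 3(b), some $b\in\mathrm{St}(P)$ has $b_v=e$. As $e\notin D$, there is an $i$ with $b\notin R_i$.

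For nonempty $X\subseteq V$, define the derivable set

$$R^X=\{r\in R_i\cap\Omega_h:\ r_l\in D_l\text{ for all }l\in X\}.$$

Call $X$ *good* if $\mathrm{pr}_KP\subseteq\mathrm{pr}_KR^X$ for all $K\subseteq X$ with $1\le|K|\le2$. We note two facts.

- If $X$ is good, then $b_X\in\mathrm{pr}_XR^X$. Indeed, $b_X$ is stable in $\mathrm{pr}_XP$, and Lemma 3(c) applies to $\mathrm{pr}_XP$ and $\mathrm{pr}_XR^X$. In particular, $V$ is not good.
- If $|X|\le q$, then $X$ is good. Indeed, each $x\in P\subseteq\Omega_{h+1}$ agrees on $X$ with a tuple of $R_i\cap\Omega_h$, and that tuple lies in $R^X$.

Let $X$ be a minimal set that is not good, and let $K\subseteq X$ witness this. Put $W=X\setminus K$. Then $|W|\ge(2m)^{|A|}$.

The set $P'=\{x\in P:x_K\in\mathrm{pr}_KR^X\}$ is derivable and is a proper subset of $P$. By the choice of $P$, we have $e\notin\mathrm{pr}_vP'$. Now consider the subalgebra

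$$\rho=\{(x_v,r_W):\ x\in P,\ r\in R_i\cap\Omega_h,\ r_K=x_K\}.$$

The roots of its clean tuples are exactly the elements of $\mathrm{pr}_vP'$. We verify the hypotheses of Lemma 6 for $\Gamma=\Gamma_h$.

(i) Since $P'\supseteq\Sigma$, these roots include $D$.

(ii) Let $M'\subseteq\mathrm{pr}_l\rho$ be a subalgebra. Then $M'\subseteq\mathrm{pr}_l\Omega_h$. The system that Lemma 7 gives for $P$ shows that $(D_l\cap M',M')$ is $(h,q)$-slow. If this pair is a gap, it belongs to $\Gamma_h$ by the choice of $q$.

(iii) For $l\in W$, the set $X\setminus\{l\}$ is good and contains $K$. So some $r\in R_i\cap\Omega_h$ agrees with $b$ on this set. Taking $x=b$ gives a tuple of $\rho$ that agrees with $(e,b_W)$ except possibly at $l$.

By Lemma 6, $\rho$ has a clean tuple with root $e$. This contradicts $e\notin\mathrm{pr}_vP'$, and proves the claim. □

## 5. QUERIES THAT NEED MANY VISITS

A Horn gadget forces a nearly linear number of visits. This holds whether or not the query is in Datalog.

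**Theorem 8:** *Let $H$ be a core template with a Horn gadget. There is a $\delta>0$ such that the following holds for all large $n$ and all $1\le r\le\delta n/\log_2n$. Every randomized algorithm for $Q_H$ that visits each site at most $r$ times has traffic at least $2^{\delta n/r}$ on some two-site node partition with at most $n$ boundary nodes.* □

**Proof.** In pointer chasing, Alice and Bob hold functions $f_A,f_B:\{0,1\}^\ell\to\{0,1\}^\ell$. Starting from a fixed $z_0$, put $z_j=f_A(z_{j-1})$ for odd $j$, and $z_j=f_B(z_{j-1})$ for even $j$. There is a constant $c>0$ with the following property [22, 24]. A public-coin protocol that finds the last bit of $z_s$, with error at most $1/3$ and fewer than $s$ messages, sends at least $c\,2^\ell/s^2-s\ell/c$ bits.

*From pointers to clauses.* Use shared variables $x_{j,i,\beta}$, meaning that bit $i$ of $z_j$ is $\beta$. The player whose function $f$ is used in step $j$ writes the clauses

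$$\bigwedge_{i'=1}^{\ell}x_{j-1,i',z_{i'}}\ \to\ x_{j,i,f(z)_i}\qquad(z\in\{0,1\}^\ell,\ 1\le i\le\ell).$$

Alice also asserts the bits of $z_0$ and forbids $x_{s,\ell,1}$. Forward chaining derives exactly the bits of the pointers $z_j$. So the formula is satisfiable iff the last bit of $z_s$ is $0$. Using private auxiliary variables and the constants true and false, each player puts all clauses in the form $x\wedge y\to z$.

*From clauses to graphs.* We may assume that the gadget relation $\rho$ is generated by its seven triples. Delete each coordinate $j$ with $d_j=e_j$, and keep only one coordinate for each pair $(d_j,e_j)$. This projection is injective on $\mathrm{Sg}(d,e)$, so we still have a gadget, say in $A^p$.

Write the seven triples as the columns of a $3p\times7$ matrix. Its rows are nodes of $H^7$. No row is constant. The rows are distinct, because the pairs $(d_j,e_j)$ are distinct and any two positions of the triples take all four combinations of $d$ and $e$. Homomorphisms $H^7\to H$ that are the identity on the diagonal are exactly the 7-ary terms. Their values on the rows therefore form $\rho$.

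To encode a formula, take one copy of $H$, and $p$ new nodes for each variable. Represent true and false by the tuples $d$ and $e$ in the copy of $H$. For each clause, attach a copy of $H^7$. Identify its diagonal with the copy of $H$, and its rows with the nodes of the three arguments.

A satisfying assignment gives a homomorphism to $H$. Conversely, since $H$ is a core, any homomorphism can be composed with an automorphism so as to be the identity on the copy of $H$. Declaring a variable true iff its value lies in $U$ then satisfies the formula, by soundness.

*Obtaining a node partition.* Each player encodes and owns their own formula, with separate copies of $H$ and of the shared variables. We connect the two graphs in two ways.

First, for each tuple of $H$, add all versions of it in which each entry is taken from either copy of $H$. Under a homomorphism, every choice of one copy of each node then induces an automorphism of $H$. Two bijections cannot differ at exactly one point. So the two copies of $H$ are mapped identically.

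Second, for the two copies $x,x'$ of each shared variable, encode $x\wedge\mathrm{true}\to x'$ and $x'\wedge\mathrm{true}\to x$. Alice owns the new nodes.

These connections do not depend on $f_A$ or $f_B$, and they contain all tuples that cross between the sites. There are $O(s\ell)$ such tuples. The whole graph maps to $H$ iff the formula is satisfiable.

*Parameters.* Put $s=2r+2$. The boundary has at most $Cr\ell$ nodes, for a constant $C\ge1$. Put $\ell=\lfloor n/(Cr)\rfloor$ and $\delta=1/(10C)$.

Both players can simulate the coordinator by exchanging the sites' replies. This takes at most $2r+1<s$ alternating messages. For large $n$ we have $2^\ell\ge n^9$ and $s\le n$. The pointer chasing bound then gives traffic at least $2^{\ell/2}\ge2^{\delta n/r}$. □

For queries in Datalog, the resulting bound on visits is tight up to the logarithmic factor.

**Corollary 9:** *Let $H$ be a core template with $Q_H$ expressible in Datalog. Consider algorithms with traffic polynomial in $k$ and $n$. If $H$ has no Horn gadget, then $3^{|A|}$ visits suffice. Otherwise, $\Omega(n/\log n)$ visits are necessary and $|A|n+1$ suffice. It is decidable which case holds.* □

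**Proof.** Theorems 1 and 8 give the first two bounds. For the third, run disHom with $q=2$ and $r=|A|n+1$, which takes $O(kn^3)$ traffic.

If no table becomes empty, then $\Omega^2_{|A|n}\ne\emptyset$. Counting values, there is an $h<|A|n$ such that $\Omega^2_h$ and $\Omega^2_{h+1}$ have the same unary projections. Each $R_i\cap\Omega^2_h$ then has these unary projections too, and its binary projections contain those of $\Omega^2_{h+1}$. By Lemma 3, $\Omega^2_{h+1}$ has a stable element, and this element lies in every $R_i$.

Finally, the proof of Theorem 8 shows that it suffices to search for gadgets with $p\le|A|^2$, and that their relations can be computed from $H^7$. □

The number of visits in Theorem 1 must depend on the template. The witnesses are the nested queries $Q_2$ of Example 1.

**Proposition 10:** *For every $r\ge1$, there is a core template with no Horn gadget whose query is in Datalog and needs $2^{\Omega(n)}$ traffic with $r$ visits.* □

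**Proof.** Put $s=2r+2$. The nodes of the template are the pairs $(j,\beta)$, with level $0\le j\le s$ and $\beta\in\{0,1\}$. Each has its own label, so the template is a core. For each $j\ge1$, a ternary relation contains $((j-1,x),(j,y),(j,z))$ whenever $x\wedge y\to z$ holds. A tuple of this relation is a link at level $j$ with a certifier at level $j-1$.

A graph fails to map to this template iff some node is used at two levels, or forward chaining reaches a node labeled false. This is expressible in Datalog.

Level conflicts are found in one visit. Once a site knows the true boundary nodes of the lower levels, it knows which of its links at the next level are open. That level is then a reachability problem, which takes one visit by the method of [12]. So $O(s)$ visits and polynomial traffic suffice. By Theorem 8, there is no Horn gadget.

For the lower bound, put the variables $x_{j,i,\beta}$ at level $j$. Encode each clause of step $j$ by a path of $\ell$ links from a node labeled true to its conclusion, with the premises as certifiers. With the $2\ell(s+1)$ shared variables as the boundary, the pointer chasing bound applies. □

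## 6. CONCLUSION

For homomorphism queries expressible in Datalog, constant visits and polynomial traffic are achievable together exactly when the template has no Horn gadget. In that case iterated partial evaluation achieves them, with polynomial response time. In every other case, polynomial traffic needs a nearly linear number of visits.

Several questions remain. Our proof gives a very large exponent $q$, and we do not know the best exponent or the best constant number of visits. We have not classified the Datalog queries that are not homomorphism queries. Finally, Theorem 8 holds for all templates, whereas Theorem 1 assumes Datalog. We leave open whether the absence of Horn gadgets suffices for constant visits and polynomial traffic without that assumption.
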